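# The Reliability Value of Storage When Ramps Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a storage of capacity $\bar s$ that covers random power deficits while a ramp-limited generator catches up. Earlier work charges each shock the energy it would need in isolation. Here a shock may arrive while the generator is still ramping, and lost power $x$ costs $x^p$ per unit time. We determine the optimal long-run cost up to a factor $1+o(1)$ as $\bar s\to\infty$. It decays exponentially in $\sqrt{\bar s}$ rather than in $\bar s$. A deficit that exhausts the storage lasts a time of order $\bar s^{1/2}$, but it can be recognized only in a final window of order $\bar s^{1/3}$. As a result, for $p>1$ the myopic policy costs more than the optimum by a factor of order $\bar s^{(p-1)/12}$, and the optimum costs more than perfect foresight by a factor of order $\bar s^{(p-1)/6}$. A rule that caps withdrawals at a multiple of the square root of the stored energy is optimal up to a constant factor for every $p>1$. Forecasts improve the order of the cost only if they reach beyond the $\bar s^{1/3}$ window.

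**Index Terms:** Storage, ramp constraints, load shedding, rare events, value of forecasts.

## I. Introduction

When a power system suddenly loses supply, conventional generation needs time to replace it, and storage can bridge the interval. A deficit of power $P$, closed at ramp rate $\zeta$, requires the energy $W=P^2/2\zeta$. ParandehGheibi, Roozbehani, Ozdaglar and Dahleh [1] use this formula to turn power shocks into independent, instantaneous energy demands. They show that the myopic policy, which serves all it can, is optimal for linear blackout costs, and they describe how convex costs lead to rationing.

The formula for $W$ presumes that each ramp ends before the next shock arrives. A large storage, however, fails only when shocks cluster, which is when ramps overlap. What is storage worth if the overlap is kept? How early can an operator tell that a growing deficit will exhaust the storage, and how much does rationing gain?

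We keep the Poisson shocks, ramp constraint, finite recharge rate and convex cost of lost power from [1], and follow the power deficit through time. Reliability is measured by the long-run average cost.

The main result is an asymptotic formula for the optimal cost. Its constant is given by a Brownian control problem that depends only on the exponent of the cost. We also find the cost of the myopic policy, give an explicit policy of optimal order, and quantify the value of forecasts. The lower bounds rest on one observation. If a blackout could be foreseen while much uncertainty remained, then much larger blackouts would be nearly as likely, and they are not.

Ramp-limited generation under Brownian demand is studied in [2], and with storage in [3]. For finite-state Markov net generation with positive drift, the loss-of-load probability decays exponentially in the capacity [4]. Convex shortfall costs under known demand are treated in [5].

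In our model, the energy of a deficit is the area under a queueing busy period. The square-root exponent and concave most likely path for such areas are known [6]. Exact tails are known for Brownian motion [7] and lattice random walks [8]. Our Lemma 1 is the compound Poisson counterpart of [8] and uses the same linearly decreasing tilt; it serves here as a tool. These works on areas contain no control, and the contribution of this paper is the control analysis. Our limit problem is a cost minimization under a stochastic target constraint, a class studied with other targets in [9].

Section II sets up the model, Section III states the results, Section IV interprets them, and Section V concludes. Proofs are in the Appendix.

**Notation.** $\mathbb I_E$ is the indicator of $E$, and $[x]^+=\max\{x,0\}$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants.

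## II. The Model

### A. Supply and Demand

Forecast supply equals forecast demand. Deficit shocks, measured in power, arrive at random times. Whenever supply is short, the generator raises its output at the maximal rate $\zeta$.

**Definition 1.** The *gap* $X_t\ge0$ starts at zero, jumps by the size of each shock, and falls at rate $\zeta$ while positive. An *episode* is a maximal interval on which $X_t>0$. Its duration is $\tau$, and its *energy* $A$ is the integral of $X$ over it.

An episode with a single shock $P$ has energy $W=P^2/2\zeta$.

### B. Storage

The operator withdraws power $U_t\in[0,X_t]$, and the power $x_t=X_t-U_t$ is shed. The storage recharges at rate $r$ when there is no gap:
$$s_t=\bar s+\int_0^t r\,\mathbb I_{\{X_u=0,\ s_u<\bar s\}}\,du-\int_0^tU_u\,du .$$
A policy is *admissible* if it is causal and keeps $s_t\ge0$. The *myopic* policy takes $U_t=X_t$ while $s_t>0$.

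### C. Reliability Metric

For $p\ge1$, the cost of a policy is
$$\limsup_{t\to\infty}\frac1t\,\mathbf E\int_0^t x_u^p\,du .$$
This is the undiscounted version of the cost of blackouts in [1].

### D. Problem Formulation

**Assumption 1.** Shocks arrive as a Poisson process of rate $Q$. Their sizes are independent copies of a bounded variable $P>0$, and $m:=\zeta-Q\,\mathbf EP>0$.

Put $\sigma^2=Q\,\mathbf EP^2$. The gap is the workload of an M/G/1 queue, so episodes start at rate $Qm/\zeta$. From gap $z$, the mean remaining energy of an episode is
$$\mathbf E_zA=\frac{z^2}{2m}+\frac{\sigma^2z}{2m^2}.\tag{1}$$

**Assumption 2.** The mean recharge between episodes exceeds $\mathbf EA$. By (1), this means $Q\,\mathbf EW<r\,(m/\zeta)^2$.

Let $C(\bar s)$ be the infimum of the cost over admissible policies. We study it as $\bar s\to\infty$ with all other parameters fixed.

## III. Main Results

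Let $\psi(u)=Q(\mathbf Ee^{uP}-1)-\zeta u$, let $\gamma$ be its positive root, and let $J=-\int_0^\gamma\psi(u)\,du>0$. Define
$$n=\sqrt{\bar s/J},\qquad \ell=(n/\sigma)^{2/3},\qquad \nu=\frac{\gamma\,m^{3/2}}{2\sqrt{\pi\psi'(\gamma)}}\,(J\bar s)^{-1/4}e^{-2\sqrt{J\bar s}}.$$
Lemma 1 shows that episodes with $A>\bar s$ occur at a rate asymptotic to $\nu$. They last about $\gamma n$, and their shortage $A-\bar s$ is asymptotically exponential with mean $n$.

### A. Characterization of the Optimal Cost

We begin with the myopic policy.

**Theorem 1.** For $p\ge1$, the cost of the myopic policy is asymptotic to
$$\Gamma\Big(\frac{p+1}2\Big)(2m)^{(p-1)/2}\,n^{(p+1)/2}\,\nu .$$
For $p=1$, also $C(\bar s)\sim n\nu$.

*Proof:* See the Appendix.

For $p>1$, the operator would like to spread the shortage over a long time. With time $t$ left in an episode, the remaining energy has standard deviation of order $\sigma t^{3/2}$. This exceeds the typical shortage $n$ until $t$ is of order $\ell$, which suggests that $\ell$ is the available warning time.

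To state the result, let $B$ be a standard Brownian motion and set
$$v(a,y)=\inf\Big\{\mathbf E\int_0^a\alpha_t^p\,dt:\ \alpha\ge0\text{ adapted to }B,\ \int_0^a\alpha_t\,dt\ge y+\int_0^aB_t\,dt\ \text{ a.s.}\Big\},$$
$$k(a)=e^{-a^3/6}\int_{\mathbb R}e^{-y}\,v(a,y)\,dy .$$
The control $[y/a+B_t]^+$ is feasible, so $v(a,\cdot)$ is finite. It is also convex and nondecreasing, hence continuous.

**Theorem 2.** Let $p>1$. The limit $k_p=\lim_{a\to\infty}k(a)$ exists in $(0,\infty)$, and
$$C(\bar s)\sim k_p\,n^p\ell^{1-p}\,\nu=k_p\,\sigma^{2(p-1)/3}\,n^{(p+2)/3}\,\nu .$$

*Proof:* See the Appendix.

### B. A Policy of Optimal Order

If a gap $z$ fell at its mean rate $m$, it would need the energy $z^2/2m$. The *square-root rule* serves the largest gap that the stored energy could cover in this way:
$$U_t=\min\big\{X_t,\ \sqrt{2m\,s_t}\big\}.\tag{2}$$
It depends on the model only through $m$, and not on $p$ or $\bar s$.

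**Theorem 3.** For every $p>1$, the cost of (2) is $O(n^p\ell^{1-p}\nu)$. It is therefore within a constant factor of $C(\bar s)$.

*Proof:* See the Appendix.

### C. The Value of Forecasts

Let $C_H(\bar s)$ be the optimal cost when shocks are known a time $H=H(\bar s)\in[0,\infty]$ in advance.

**Theorem 4.** Let $p>1$.

(i) If $H=O(\ell)$, then $C_H(\bar s)\asymp n^p\ell^{1-p}\nu$.

(ii) If $H/\ell\to\infty$, then $C_H(\bar s)\sim\Gamma(p+1)\,n^p\,(\min\{H,\gamma n\})^{1-p}\,\nu$.

*Proof:* See the Appendix.

## IV. Blackout Statistics

Each cost above has the order $\nu\,w\,(n/w)^p$. This is the cost of spreading a shortage $n$ over an effective duration $w$, at the rate $\nu$ at which shortages occur.

| Policy | Effective duration $w$ | Lost power $n/w$ | Cost divided by $\nu$ |
|---|---|---|---|
| Myopic | $\bar s^{1/4}$ | $\bar s^{1/4}$ | $\bar s^{(p+1)/4}$ |
| Optimal, or rule (2) | $\bar s^{1/3}$ | $\bar s^{1/6}$ | $\bar s^{(p+2)/6}$ |
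| Perfect foresight | $\bar s^{1/2}$ | $1$ | $\bar s^{1/2}$ |

In the model of [1], blackouts are bounded by the largest shock. Under positive drift, Lundberg's inequality shows that a capacity $O(\log(1/\delta))$ achieves long-run cost $\delta$ there. With overlapping ramps, the required capacity is asymptotic to $\log^2(1/\delta)/4J$, and the shortages that remain grow with the capacity.

The gain from rationing is an unbounded factor in cost, but a vanishing fraction of capacity. By Theorems 1 and 2, the myopic policy needs an extra capacity asymptotic to $\frac{p-1}{6}\,n\log n$ to match the optimum.

As an example, take $P=1$, $Q=1$ and $\zeta=e-1$. Then $\gamma=1$ and $J=(3-e)/2$, so $n\approx2.66\sqrt{\bar s}$ and $\nu\approx0.280\,\bar s^{-1/4}e^{-0.751\sqrt{\bar s}}$.

## V. Conclusions

When ramps overlap, the cost of blackouts for a large storage comes from single long episodes. An operator can recognize such an episode only in a final window of order $\bar s^{1/3}$. This window determines the optimal cost, is exploited by the square-root rule, and sets the horizon that a useful forecast must exceed. We have not found $k_p$ in closed form, and the results do not cover a fixed positive discount rate.

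## Appendix

Except in Lemma 3, we consider one episode that starts at time $0$ with stored energy $s\to\infty$. The quantities $n,\ell,\nu$ are computed from $s$. We set $X_t=0$ after $\tau$, let $\mathcal F_t$ be the history of the episode, and write
$$A_t=\int_0^tX_u\,du,\qquad F(s)=\mathbf P(A>s),\qquad \Theta=n^p\ell^{1-p}=\sigma^p\ell^{1+p/2}.$$
$F$ alone means $F(s)$, and $\mathbf P_z$ refers to an episode started from gap $z$. Positive constants $c,K$ depend only on the model and $p$, and may change from line to line.

### A. Long Episodes

Let $\chi(t)=-\psi(\gamma-t)$ on $[0,\gamma]$, and $\chi=0$ afterwards. On $[0,\gamma]$ this function is concave, has integral $J$, and is at least $c\min\{t,\gamma-t\}$. Define the event
$$\mathcal T_u=\Big\{|\tau-\gamma n|\le u,\ \ \sup_t|X_t-n\chi(t/n)|\le u\Big\}.$$

**Lemma 1.** As $s\to\infty$:

(i) $(Qm/\zeta)F(s)\sim\nu$.

(ii) $\mathbf P(\mathcal T_u^c\mid A>s)\le e^{-cu^2/n}$ for $n^{3/5}\le u\le n$.

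(iii) $\mathbf E[\tau^j\mid A>s]=O(n^j)$ for every $j\ge1$.

*Proof. Step 1: a representation.* An episode started by $P_0$ and containing $N$ further shocks lasts $T=(P_0+\dots+P_N)/\zeta$. Write its arrival times as $TV_i$, with $V_0=0$. Then
$$X_{vT}=\sum_{i=0}^NP_i(\mathbb I_{\{V_i\le v\}}-v),\qquad A=TR,\qquad R=\sum_{i=0}^NP_i(\tfrac12-V_i).$$
Let $\mathcal O$ be the event that the first sum is positive for all $v\in[0,1)$. With independent uniform $V_1,\dots,V_N$, every functional $\Phi\ge0$ of the episode satisfies
$$\mathbf E\Phi=\sum_N\mathbf E\Big[e^{-QT}\frac{(QT)^N}{N!}\,\Phi;\ \mathcal O\Big].$$

Tilt each pair $(P_i,V_i)$, $i\ge1$, by the density $(Q/\lambda)e^{\gamma P(1-V)}$, where $\lambda=Q+\zeta\gamma/2-J/\gamma$. With $T_*=\gamma n$, this gives
$$e^{2Jn}\,\mathbf E[\Phi;A>s]=\sum_N\tilde{\mathbf E}\big[w_N\,e^{\gamma P_0}e^{-\gamma(R-s/T)}\,\Phi;\ R>s/T,\ \mathcal O\big],\tag{3}$$
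$$w_N=e^{-\lambda T}\frac{(\lambda T)^N}{N!}\exp\Big(-\frac{J(T-T_*)^2}{\gamma T}\Big).$$
Stirling's formula bounds the Poisson factor by $K(1+N)^{-1/2}e^{-(\sqrt N-\sqrt{\lambda T})^2}$. Hence
$$w_N\le K(1+N)^{-1/2}e^{-c(\sqrt N-\sqrt{\lambda T_*})^2}.$$

Under the tilt, $\lambda\tilde{\mathbf E}[P;V\le v]=\zeta v+\chi(\gamma v)/\gamma$. Hoeffding's inequality on a grid of $N$ points, with monotonicity in $v$, gives
$$\tilde{\mathbf P}\Big(\sup_v\Big|\sum_iP_i\mathbb I_{\{V_i\le v\}}-N\tilde{\mathbf E}[P;V\le v]\Big|>u\Big)\le KNe^{-cu^2/N}.\tag{4}$$

*Step 2: smoothing.* Let $\mathcal H$ be generated by all the $P_i$ and by those $V_i$, with their indices, that lie outside $[1/3,2/3]$. Given $\mathcal H$, the variable $R$ is a constant plus a sum of independent bounded variables with log-concave densities. Its conditional variance divided by $N$ converges in probability to a positive constant. It exceeds half that constant except with probability $O(e^{-cN})$.

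Convolution preserves log-concavity, and a log-concave density is at most the reciprocal of its standard deviation. So for $\Phi=1$, the $N$th term of (3) is at most
$$K(1+N)^{-1}e^{-c(\sqrt N-\sqrt{\lambda T_*})^2}.\tag{5}$$
It therefore suffices to evaluate the terms with $N=\lambda T_*+O(\sqrt{T_*})$.

Log-concave densities that converge weakly to a Gaussian converge uniformly [10, Prop. 2]. By the central limit theorem, the conditional density of $R/\sqrt{T_*}$ is thus uniformly close, in probability, to a translate of a fixed Gaussian density.

The factor $\gamma\sqrt{T_*}\,e^{-\gamma(R-s/T)}\mathbb I_{\{R>s/T\}}$ is an approximate identity in the variable $(R-s/T)/\sqrt{T_*}$. Against bounded $\mathcal H$-measurable factors, we may replace it by a fixed continuous density supported near zero, with arbitrarily small error. After this replacement only weak convergence is needed.

*Step 3: positivity.* By (4), $\mathcal O$ differs with probability $O(e^{-cN})$ from positivity outside $[1/3,2/3]$, which is an $\mathcal H$-measurable event.

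For $v\le1/2$, the sum $\sum_iP_i\mathbb I_{\{V_i\le v\}}$ has variance $O(1+Nv)$, and its mean exceeds $vN\tilde{\mathbf E}P$ by at least $cNv$. Apply Chebyshev's inequality along a fine geometric grid, and argue likewise from the endpoint $v=1$. It follows that positivity need only be checked within $j/N$ of the two endpoints, with an error that vanishes as $N\to\infty$ and then $j\to\infty$.

The shocks in these two intervals are tight in number, so they and $P_0$ are asymptotically independent of the normalized sums. In real time they converge to independent Poisson streams. The jump measure is $Qe^{\gamma z}\mathbf P(P\in dz)$ at the start and $Q\,\mathbf P(P\in dz)$ at the end.

The first stream keeps the gap positive with probability $1-e^{-\gamma P_0}$, since $e^{-\gamma X}$ is a martingale under it. The second, read backward from zero, does so with probability $m/\zeta$, by the ballot theorem. Thus $e^{\gamma P_0}\mathbb I_{\mathcal O}$ contributes the factor $\mathbf E[e^{\gamma P}-1]\,m/\zeta=\gamma m/Q$.

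*Step 4: the Gaussian integral.* Let $Z=(P,P(\frac12-V))$, so that $\lambda\tilde{\mathbf E}Z=(\zeta,J/\gamma^2)$. The matrix $\Sigma=\lambda\tilde{\mathbf E}[ZZ^\top]$ has entries $\Sigma_{ij}=\int_0^1(v-\frac12)^{i+j}\psi''(\gamma v)\,dv$ for $i,j\in\{0,1\}$. Integration by parts gives
$$\det\Sigma+2J\Sigma_{00}/\gamma^3=m\psi'(\gamma)/\gamma^2.$$
Put
$$(\hat t,\hat y,\beta)=T_*^{-1/2}\,\big(T-T_*,\ R-JT/\gamma^2,\ N-\lambda T\big).$$
Then $(0,\hat y)=g+\beta\,\tilde{\mathbf E}Z+o(1)$, where $g=T_*^{-1/2}\sum_{i\ge1}(Z_i-\tilde{\mathbf E}Z)$ is asymptotically Gaussian with covariance $\lambda\operatorname{Cov}Z$.

The Poisson factor is asymptotic to $T_*^{-1/2}$ times the $N(0,\lambda)$ density at $\beta$. For given $g$, the sum over $N$ becomes $\lambda\sqrt{T_*}\int d\hat t$. If $\beta$ were an independent $N(0,\lambda)$ variable, $g+\beta\,\tilde{\mathbf E}Z$ would have the centered Gaussian density $\varphi_\Sigma$ with covariance $\Sigma$. Since $\lambda\tilde{\mathbf E}P=\zeta$, the Poisson-weighted law of $(\hat t,\hat y)$, summed over $N$, converges to $\zeta\varphi_\Sigma(0,\hat y)\,d\hat t\,d\hat y$.

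The condition $R=s/T$ reads $\hat y=-2J\hat t/\gamma^2+o(1)$. Therefore
$$e^{2Jn}F(s)\sim\frac{\gamma m}{Q}\cdot\frac{\zeta}{\gamma\sqrt{T_*}}\int e^{-Jt^2/\gamma}\,\varphi_\Sigma\Big(0,\frac{2Jt}{\gamma^2}\Big)dt=\frac{\zeta\gamma\sqrt m}{2Q\sqrt{\pi\psi'(\gamma)Jn}}.$$
Since $Jn=\sqrt{Js}$, this is (i).

For (ii), take $c_1$ small. By (5), the terms with $|N-\lambda T_*|>c_1u$ total at most $Ke^{-cu^2/n}$. For the other terms, $\mathcal T_u$ holds outside the event in (4) with threshold $c_1u$. Polynomial factors are absorbed because $u^2/n\ge n^{1/5}$. Part (iii) follows from (5) and $T\le K(N+1)$. ∎

We record three consequences. First, (i) gives
$$\frac{F(s+yn)}{F(s)}\to e^{-y},\qquad \frac{F(s+yn)}{F(s)}\le\begin{cases}Ke^{-c\sqrt y},&y\ge0,\\ Ke^{2|y|},&-s/(2n)\le y\le0.\end{cases}\tag{6}$$
So, given $A>s$, the variable $(A-s)/n$ converges with all moments to a standard exponential.

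Second, call a subset of $\{A>s\}$ *negligible* if its probability is $O(n^{-j}F)$ for every $j$. By (iii) and Cauchy–Schwarz, it contributes $O(n^{-j}F)$ to the expectation of any polynomial in $n$ and $\tau$. This covers all costs, because $X_t\le\zeta\tau$. By (ii), the part of $\{A>s\}$ outside $\mathcal T:=\mathcal T_{n^{3/5}}$ is negligible.

Third, on $\mathcal T$,
$$\int_0^\tau\mathbb I_{\{X_t\le z\}}\,dt\le Kz\qquad\text{for all }z\ge n^{3/5}.\tag{7}$$

**Lemma 2.** Start from gap $z>0$. Write $X_t=z-mt+M_t$ for $t\le\tau$, where $M$ is the compensated shock process, and let $\xi=\sup_{t\ge0}(|M_t|-\frac12[mt-z]^+)$.

(i) We have $\mathbf P(\xi>u)\le2e^{-c\min\{u^2/z,\,u\}}$. Moreover, $|M_t|\le2\xi$ for $t\le\tau$, $|m\tau-z|\le2\xi$, and
$$A=\frac{z^2}{2m}+\int_0^{z/m}M_t\,dt+O(\xi^2).$$
In particular, $\mathbf P_z(A>z^2/2m)\to1/2$ as $z\to\infty$.

(ii) With initial energy $s_0$ and $D=z-\sqrt{2ms_0}$, rule (2) costs at most $m^{-1}(z+2\xi)([D+2\xi]^+)^p$. For $z\ge1$, the mean of this bound is at most $K\big(z([D]^+)^p+z^{1+p/2}\big)$.

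*Proof.* For small $\vartheta>0$, the processes $\exp(\pm\vartheta M_t-K\vartheta^2t)$ are supermartingales. If also $K\vartheta\le m/2$, the maximal inequality gives $\mathbf P(\xi>u)\le2e^{-\vartheta u+K\vartheta^2z/m}$. Optimizing over $\vartheta$ gives the tail bound.

For $t\le\tau$, the inequality $X_t\ge0$ gives $[mt-z]^+\le|M_t|$, and so $|M_t|\le2\xi$. Also $m\tau-z=M_\tau$. Integration gives the formula for $A$, and the central limit theorem gives the limit $1/2$.

Under (2), $\sqrt{2ms_t}$ falls at rate at most $m$. Hence $x_t\le[D+M_t]^+$, which proves (ii). ∎

### B. From One Episode to the Long Run

The next lemma is an instance of the single-big-jump principle for subexponential random walks.

**Lemma 3.** For any forecast horizon, the following hold.

(i) Every policy has long-run cost at least $Qm/\zeta$ times the least expected cost of an episode begun with energy $\bar s$.

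(ii) Suppose that, under some policy, an episode begun with energy $s$ has expected cost at most $\bar c$ when $s\ge\bar s-\bar s^{1/4}$, and at most $K(1+s)^KF(s)$ otherwise. Then the long-run cost is at most $(Qm/\zeta)\,\bar c+O(F(\bar s))$.

*Proof.* Episodes start at renewal times, and their costs are dominated by the i.i.d. square-integrable variables $\int_0^\tau X_t^p\,dt$. So it suffices to bound the expected cost of each episode.

For (i), reveal all other episodes and all idle durations, which are independent of the current episode. Then fill the storage at the start of that episode. Both changes can only help.

For (ii), let $S_k$ be the random walk whose steps are the energy of an episode minus $r$ times the following idle time. The steps have negative mean, finite fourth moment, and a tail asymptotic to $F$. The storage deficit at the start of episode $k$ is at most $d_k$, where
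$$d_0=0,\qquad d_{k+1}=\min\{\bar s,[d_k+S_{k+1}-S_k]^+\}.$$
Lemma 1(i) and the inequality $\sqrt y+\sqrt{b-y}\ge\sqrt b+\frac12\sqrt y$ give
$$F(y)F(b-y)\le KF(b)\,e^{-\sqrt{Jy}},\qquad 0\le y\le b/2.\tag{8}$$

We use the following result of Asmussen and of Foss and Zachary [11]. Suppose a random walk has negative mean and its step tail $\bar F$ satisfies $\int_0^b\bar F(y)\bar F(b-y)\,dy\sim2\bar F(b)\int_0^\infty\bar F$. If $\iota$ is its first weak descending ladder time, then $\mathbf P(\max_{k\le\iota}S_k>b)\sim\mathbf E[\iota]\,\bar F(b)$. The hypothesis holds here by (8) and dominated convergence.

So an excursion of $d$ from zero exceeds $b<\bar s$ with probability at most $KF(b)$. After it does, its expected number of visits above $b$ is at most
$$\sum_{j\ge0}\mathbf P(S_j>b-\bar s)\le K(1+\bar s-b),$$
by the fourth-moment inequality. Decomposing at the last visit to zero gives $\mathbf P(d_k>b)\le K(1+\bar s-b)F(b)$ for every $k$.

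Deficits above $\bar s^{1/4}$ therefore contribute at most $K\sum_b(1+\bar s-b)^{K}F(b)F(\bar s-b)$, summed over integers $b\in[\bar s^{1/4}-1,\bar s)$. By (8), the terms with $b\ge\bar s/2$ total $O(F(\bar s))$, and the others total $o(F(\bar s))$. ∎

Note that $F(\bar s-\bar s^{1/4})\sim F(\bar s)$, and that every cost claimed in Section III is at least $cn\nu$. It therefore suffices to prove each theorem for one episode, with $F$ in place of $\nu$. For the upper bounds in Theorems 2 and 4, use the episode policy designed for energy $\bar s-\bar s^{1/4}$ whenever that much is available. Otherwise use the myopic policy, whose episode cost is found next.

**Proof of Theorem 1.** Given $A>s$, let $z$ be the gap at the stopping time at which $A_t=s$. The remaining energy is $A-s$, so (6) forces $z\to\infty$ in probability. By the strong Markov property and Lemma 2(i), in probability,
$$A-s\sim\frac{z^2}{2m},\qquad \int_0^\tau x_t^p\,dt\sim\frac{z^{p+1}}{m(p+1)}.$$
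Once the storage is empty, $X_t^2\le2\zeta(A-s)$. The cost is thus at most $K(A-s)^{(p+1)/2}$, and (6) gives uniform integrability. The expected cost is therefore asymptotic to
$$F\,\Gamma\Big(\frac{p+3}2\Big)\frac{(2mn)^{(p+1)/2}}{m(p+1)},$$
which is the stated expression. The myopic cost decreases with the initial energy, so it also obeys the matching long-run lower bound. For $p=1$, every policy sheds at least $[A-s]^+$, whose mean is asymptotic to $nF$. ∎

We postpone the proof of Theorem 2, which uses the tools developed for Theorems 3 and 4.

### C. The Final Descent

From now on $p>1$. Fix $a\ge1$ and put $L=ma\ell$. Terms $o(1)$ refer to $s\to\infty$ with $a$ fixed, and constants $K_a$ may depend on $a$.

For an episode started from gap $L$, let
$$B^s_t=\frac{M_{\ell t}}{\sigma\sqrt\ell},\qquad \Delta=\frac{A-L^2/2m}{n}.$$
By Donsker's theorem and Lemma 2(i),
$$B^s\Rightarrow B,\qquad \tau/\ell\to a,\qquad \Delta-\int_0^aB^s_t\,dt\to0,\tag{9}$$
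where the last two limits are in probability. In particular, $\Delta\Rightarrow N(0,a^3/3)$.

Let $\omega(y)=e^{4y}$ for $y\le0$, and $\omega(y)=1+y^p$ for $y>0$.

**Lemma 4.** There is $\epsilon\in(0,1/4]$, independent of $a$ and $p$, such that the following holds for all $y\ge-\epsilon s/n$. We have $\mathbf P_L(y+\Delta>0)\le K_a\omega(y)$. Started from gap $L$ with energy at least $L^2/2m-ny$, rule (2) has expected cost at most $K_a\Theta\,\omega(y)$.

*Proof.* For $y>0$ we have $D\le2mny/L\le Ky\sqrt\ell$, and Lemma 2(ii) applies.

For $y\le0$ we have $D\le-2u$, where $u\ge0$ solves $2u(u+L)=mn|y|$. If $u\le L$, then $u^2/L\ge cy^2/a^3$. If $u>L$, then $u\ge c\sqrt{n|y|}\ge c|y|/\sqrt\epsilon$. For small $\epsilon$, Lemma 2(i) therefore gives $\mathbf P(\xi>u)\le K_ae^{-8|y|}$.

The rule sheds only if $\xi>u$, so Cauchy–Schwarz and Lemma 2(ii) bound its cost. Finally, $y+\Delta>0$ forces shedding when the energy equals $L^2/2m-ny$. ∎

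Return to the full episode, and define
$$\rho=\rho_a=\min\big\{\tau,\ \inf\{t:A_t\ge(1-\epsilon)s,\ X_t\le L\}\big\},\qquad G=\{X_\rho=L\},$$
$$Y=(A_\rho+L^2/2m-s)/n .$$
On $G$ we have $Y\ge-\epsilon s/n$ and $(A-s)/n=Y+\Delta$. Here $\Delta$ belongs to the part of the episode after $\rho$ and is independent of $\mathcal F_\rho$.

Apply Lemma 1(ii) at $s'=s-L^2/2m$, with $u$ a small multiple of $n$. On the resulting event $\mathcal T_u$, the gap is at least $cn$ when $A_t=(1-\epsilon)s$. It has no downward jumps, so $G$ holds. Since $F(s')\le e^{K_an^{1/3}}F$ by (6), for large $s$ we obtain
$$\mathbf P(G^c,\ A>s-L^2/2m)\le e^{-cn}F.\tag{10}$$
By Lemma 1(iii) at $s'$, this event contributes $O(e^{-cn}F)$ to any cost.

**Lemma 5.** The measures $\eta_s(dy)=\mathbf P(G,Y\in dy)/F$ converge vaguely to $e^{-y-a^3/6}\,dy$. Moreover,
$$\lim_{y_0\to\infty}\limsup_{s\to\infty}\int_{|y|>y_0}\omega\,d\eta_s=0.$$

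*Proof.* Since $\mathbf P_L(\Delta>0)\to1/2$, independence gives $\eta_s([y,\infty))\le3F(s+yn)/F$. With (6), this proves local boundedness and the second claim.

Let $\eta$ be a subsequential limit, and let $\mathcal N\sim N(0,a^3/3)$. By (6), (9), (10) and Lemma 4,
$$\int\mathbf P(y+\mathcal N>b)\,\eta(dy)=e^{-b}\qquad\text{for all }b>0.$$
Differentiating in $b$ determines the Laplace transform of $e^{-3y^2/(2a^3)}\eta(dy)$ on an open interval. So $\eta$ is unique. The stated measure solves the equation. ∎

**Lemma 6.** Take any admissible policy, and count only the cost incurred at times when it obeys (2).

(i) Excluding the times after $\rho$ on $G$, the expected cost is at most $(Ka^{1-p}+o(1))\,\Theta F$.

(ii) If the policy obeys (2) at all times after $\rho_1$, the whole expected counted cost is at most $K\Theta F$.

*Proof.* Every policy has $s_t\ge s-A_t$. Under (2), it follows from (1) that
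$$x_t\le\frac{2m}{X_t}\Big[A_t+\frac{X_t^2}{2m}-s\Big]^+\le\frac{2m}{X_t}\,\mathbf E\big[[A-s]^+\mid\mathcal F_t\big].\tag{11}$$
By Jensen's inequality, the expected cost at times with $X_t>L$ is at most
$$(2m)^p\,\mathbf E\Big[([A-s]^+)^p\int_0^\tau X_t^{-p}\,\mathbb I_{\{X_t>L\}}\,dt\Big].$$
On $\mathcal T$, the inner integral is at most $KL^{1-p}$, by (7) summed over dyadic levels. With (6), the bound becomes $(Ka^{1-p}+o(1))\Theta F$.

By (11), shedding with $X_t\le L$ requires $A_t>s-L^2/2m$, and hence $t\ge\rho$. On $G^c$, this cost is covered by (10). This proves (i).

For (ii), take $a=1$. At time $\rho$ on $G$, the energy is at least $L^2/2m-nY$. Lemmas 4 and 5 bound the remaining cost by $K\Theta F$. ∎

**Proof of Theorem 3.** Apply Lemma 6(ii) to rule (2), and then Lemma 3(ii). ∎

### D. The Absence of Early Warning

Let $q=p/(p-1)$ and $\pi_t=\mathbf P(A>s-n\mid\mathcal F_t)$.

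**Lemma 7.** We have $\mathbf E\int_0^\tau\pi_t^q\,dt\le K\ell F$. Moreover, $\mathbf E\int_0^\rho\pi_t^q\,dt\le(\delta_a+o(1))\,\ell F$, where $\delta_a\to0$ as $a\to\infty$.

*Proof.* We first show that, for all large $z$ and all real $b$,
$$\mathbf P_z(A>b)^q\le K\,\mathbf P_z(A>b+cz^{3/2}).\tag{12}$$
This is a power Harnack inequality, and we prove it by coupling and change of measure, in the manner of [12].

Let $t_0=z/(2\zeta)$. Add an independent stream of shocks of rate $Qz^{-1/2}$ on $[0,t_0]$. With probability at least $1/2$, their total size is at least $c\sqrt z$. The original episode lasts at least $2t_0$, so its energy then increases by at least $cz^{3/2}$.

The combined stream has a likelihood ratio $\Lambda$ with respect to the original stream, and
$$\log\mathbf E\Lambda^p=Qt_0\big((1+z^{-1/2})^p-1-pz^{-1/2}\big)\le K.$$
We have $\frac12\mathbf P_z(A>b)\le\mathbf E_z[\Lambda;A>b+cz^{3/2}]$, and Hölder's inequality gives (12).

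We now use Lemma 1 and its consequences at $s-n$, noting that $F(s-n)\sim eF$. When $X_t>L$, inequality (12) gives
$$\pi_t^q\le K\,\mathbf P(A-s+n>cX_t^{3/2}\mid\mathcal F_t).$$
Integrating in time and applying (7),
$$\mathbf E\int_0^\tau\pi_t^q\,\mathbb I_{\{X_t>L\}}\,dt\le K\,\mathbf E\big[(A-s+n)^{2/3};\ A-s+n>cL^{3/2}\big]+o(F).$$
Since $L^{3/2}\asymp a^{3/2}n$, (6) bounds this by $(\delta_a+o(1))\ell F$.

For the remaining times, (7) gives $\mathbf E\int_0^\tau\pi_t\,\mathbb I_{\{X_t\le L\}}\,dt\le KLF$. Since $\pi_t^q\le\pi_t$, taking $a=1$ proves the first claim.

If $t<\rho$ and $X_t\le L$, then $A_t<(1-\epsilon)s$. Markov's inequality and (1) give $\pi_t\le\mathbf E_LA/(\epsilon s-n)=o(1)$. These times therefore contribute $o(\ell F)$, which proves the second claim. ∎

**Proof of Theorem 4.** Consider a policy with horizon $H$ and expected episode cost $\kappa$. Since $x_t$ is $\mathcal F_{t+H}$-measurable, Hölder's inequality and Lemma 7 give
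$$\mathbf E\Big[\int_0^{[\tau-H]^+}x_t\,dt;\ A>s\Big]\le\mathbf E\int_0^\infty x_t\,\pi_{t+H}\,\mathbb I_{\{t+H<\tau\}}\,dt\le\kappa^{1/p}(K\ell F)^{1/q}.\tag{13}$$
On $\{A>s\}$, the last $H$ time units contribute at most $\kappa^{1/p}(HF)^{1/q}$ to the expected shed energy. The total must be at least $\mathbf E[A-s]^+\sim nF$. Therefore
$$\kappa\ge c\,n^p(\ell+H)^{1-p}F.\tag{14}$$
Together with Theorem 3, this proves (i).

For (ii), let $w=\min\{H,\gamma n\}$, so that $w/\ell\to\infty$. If $\kappa=O(n^pw^{1-p}F)$, then (13) is $o(nF)$. Given $A>s$, the policy must then shed $A-s-o(n)$ within a time $(1+o(1))w$, where the errors are in probability. Jensen's inequality, Fatou's lemma and (6) give
$$\kappa\ge(\Gamma(p+1)-o(1))\,n^pw^{1-p}F.$$

For the upper bound, act myopically until time $[\tau-H]^+$, when the rest of the episode is known. If $A>s$ and the storage is not yet empty, shed $\min\{X_t,b\}$ from then on, with $b$ chosen so that the total is $A-s$. Otherwise remain myopic.

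Up to a negligible event, $A>s$ implies both $\mathcal T$ and $A-s\le n^{11/10}$. By (7), the gap then exceeds $n^{3/5}$ during all but $o(w)$ of the final window. Since $wn^{3/5}\gg n^{11/10}$, the storage is not empty when the window opens, and $b\le(1+o(1))(A-s)/w$. The cost is at most $b^{p-1}(A-s)$, and (6) completes the proof. ∎

### E. The Sharp Constant

**Lemma 8.** Fix $a$ and $y$, and start from gap $L$.

(i) Every adapted $x\ge0$ with $\int_0^\tau x_t\,dt\ge n(y+\Delta)$ has expected cost at least $(v(a,y)-o(1))\,\Theta$, uniformly in $x$.

(ii) With energy $L^2/2m-ny$, some admissible policy has expected cost at most $(v(a,y)+o(1))\,\Theta$.

*Proof.* The rescaling $\alpha_t=(\ell/n)\,x_{\ell t}$ divides energy by $n$ and cost by $\Theta$.

(i) Take a sequence of controls with bounded rescaled costs. By Hölder's inequality, the paths $I_t=\int_0^t\alpha_u\,du$ are tight in $C[0,a]$. By (9) and Hölder's inequality again, the integral of $\alpha$ after time $a$ vanishes in probability.

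Any limit $(B,I)$ satisfies $I_a\ge y+\int_0^aB_t\,dt$. Its path $I$ is nondecreasing and absolutely continuous. By lower semicontinuity, $\mathbf E\int_0^a\dot I_t^{\,p}\,dt$ is at most the lower limit of the costs.

The increments of $B$ after time $t$ are independent of $(B,I)$ up to time $t$. Hence $\mathbf E[\dot I_t\mid B]$ is adapted to $B$. It is feasible for $v(a,y)$, and by Jensen's inequality it costs no more than $\dot I$.

(ii) Let $\alpha$ be nearly optimal for $v(a,y)$. For $b=a-\delta$, put
$$Y_\delta=y+\int_0^b(B_t-\alpha_t)\,dt+\delta B_b .$$
Conditioning the constraint on the path up to time $b$, and applying Jensen's inequality, gives
$$\delta^{1-p}\,\mathbf E([Y_\delta]^+)^p\le\mathbf E\int_b^a\alpha_t^p\,dt.$$
The right side tends to zero with $\delta$.

Fix a small $\delta$. Approximate $\alpha$ in $L^p$ on $[0,b]$ by a nonnegative step control whose values are bounded continuous functions of finitely many past values of $B$. Do this so closely that $\delta^{1-p}\mathbf E([Y_\delta]^+)^p$ stays small.

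Apply this control to $B^s$ until time $b\ell$, or until $|M_t|$ first exceeds $\ell^{3/4}$. Then switch to rule (2). Before the switch, the gap is at least $m\delta\ell-\ell^{3/4}$, the shed power is $O(\sqrt\ell)$, and the energy is at least $m\delta^2\ell^2/2-O(\ell^{7/4})$. So the policy is admissible for large $s$. By Lemma 2(i), an early switch contributes $o(\Theta)$.

Otherwise, at time $b\ell$ the gap is $z\sim m\delta\ell$, and
$$\frac{z^2}{2m}-s_{b\ell}=nY_\delta+\frac{M_{b\ell}^2}{2m},$$
with $Y_\delta$ computed from $B^s$. Apply Lemma 2(ii), using $[D]^+\le[z^2-2ms_{b\ell}]^+/z$. The remaining expected cost is at most
$$K\Theta\big(\delta^{1-p}\,\mathbf E([Y_\delta]^+)^p+\delta^{1+p/2}+o(1)\big).$$
Expectations converge to their Brownian values by (9) and the moment bounds of Lemma 2(i). All errors can thus be made arbitrarily small. ∎

**Proof of Theorem 2.** Let $\kappa^*(s)$ be the least expected cost of an episode, divided by $\Theta F$. By Lemma 6(ii) and (14) with $H=0$, we have $c\le\kappa^*(s)\le K$ for large $s$.

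*Upper bound.* Fix $y_0$ and a finite grid of $[-y_0,y_0]$ that includes the endpoints. Follow rule (2), with one exception. On $G\cap\{|Y|\le y_0\}$, switch at time $\rho$ to the policy of Lemma 8(ii) for the nearest grid point above $Y$.

Lemma 6(i) bounds the cost before $\rho$ and on $G^c$. Lemmas 4 and 5 bound the cost on $G\cap\{|Y|>y_0\}$, and Lemmas 5 and 8 give the rest. Refining the grid and letting $y_0\to\infty$,
$$\limsup_{s\to\infty}\kappa^*(s)\le k(a)+Ka^{1-p}.\tag{15}$$

*Lower bound.* The idea is to postpone all shedding done before $\rho$, at small cost. Define the norms
$$\|x\|_j=\Big(\frac1{\ell F}\,\mathbf E\int_0^\tau(\ell x_t/n)^j\,dt\Big)^{1/j}.$$
Let $x$ be the shedding of a policy with $\|x\|_p^p\le\kappa^*(s)+o(1)$.

Consider the auxiliary policy that is myopic until $\rho$ and follows (2) afterwards. On $G'=G\cap\{A_\rho\le s\}$, let $\tilde x$ be its shedding after $\rho$, switched off once its integral reaches $\int_0^\rho x_t\,dt$. Set $\tilde x=0$ elsewhere. On $G'$,
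$$\int_\rho^\tau(x_t+\tilde x_t)\,dt\ge A-s=n(Y+\Delta).$$
Indeed, if $\tilde x$ is switched off, this follows from the admissibility of $x$. If not, it follows from the admissibility of the auxiliary policy.

For large $s$, the event $G\cap\{|Y|\le y_0\}$ is contained in $G'$. Apply Lemma 8(i) conditionally on $\mathcal F_\rho$, rounding $Y$ down to a finite grid, and then apply Lemma 5. Refining the grid and letting $y_0\to\infty$ gives
$$\liminf_{s\to\infty}\|x+\tilde x\|_p^p\ge k(a).\tag{16}$$

It remains to show that $\tilde x$ is small. Since $\rho_a\le\rho_1$, Lemma 6(ii) with exponent $2p$ gives $\|\tilde x\|_{2p}\le K$, uniformly in $a$.

By (11), $\tilde x$ vanishes unless $A_t+X_t^2/2m\ge s$ at some time $t\ge\rho$. At the first such time, $\pi_t\ge1/3$. This is because $\mathbf P_z(A>z^2/2m-n)\ge1/3$ for all $z\ge0$ once $n$ is large, by Lemma 2(i). Hence $\mathbf P(\tilde x\not\equiv0\mid\mathcal F_\rho)\le3\pi_\rho$, and
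$$\mathbf E\int_0^\tau\tilde x_t\,dt\le3\,\mathbf E\Big[\pi_\rho\int_0^\rho x_t\,dt\Big]=3\,\mathbf E\int_0^\rho x_t\,\pi_t\,dt.$$
Hölder's inequality and Lemma 7 now give $\|\tilde x\|_1\le K(\delta_a+o(1))^{1/q}$.

Interpolating between the exponents $1$ and $2p$, we find that $\limsup_s\|\tilde x\|_p\to0$ as $a\to\infty$. By (16) and Minkowski's inequality,
$$\limsup_{a\to\infty}k(a)\le\liminf_{s\to\infty}\kappa^*(s).$$
By (15), $\limsup_s\kappa^*(s)\le\liminf_ak(a)$. So both limits exist, agree, and lie in $[c,K]$. Lemma 3 transfers the result to the long-run cost. ∎
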